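\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Var}{\textup{Var}}
\newcommand{\sign}{\textup{sign}}
\newcommand{\len}{\textup{len}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bl}[1]{[#1]_{\mathrm{bl}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Logarithmic Stability Threshold for Stochastic\\ Approximation with Block-Coordinate Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which equations can be solved by stochastic approximation when each of $m$ blocks of coordinates adapts its own stepsize.
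We consider maps formed by a block-separable, Lipschitz, $1$-strongly monotone part and a coupling with Euclidean Lipschitz constant~$\kappa$, and methods without weight decay.
A common stepsize works for every $\kappa<1$, whereas the classical max-norm theory of arbitrary block stepsizes guarantees convergence only for $\kappa$ of order $m^{-1/2}$.
We prove that the true threshold is $\Theta(1/\log\min\{m,K\})$, where $K\in[2,\infty]$ bounds the fluctuation of each stepsize around a common schedule.
Below the threshold, all predictable stepsizes satisfying Robbins--Monro conditions give almost sure convergence to the root.
When $\kappa\le c/\log(4m)$, the conceptual BCOS method of Jiang and Xiao converges without their aiming condition, and so does Adam under bounded noise and suitable polynomial schedules for its stepsize and second-moment memory.
Conversely, there is a linear equation with a skew-symmetric coupling of norm at most $16/\log m$ and bounded noise on which these methods, started in a certain box with small stepsizes, cycle forever with high probability.
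\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation, block-coordinate stepsizes, aiming condition, Adam, asynchronous iterations.

\section{Introduction}

We consider systems of equations of the form
\begin{equation}\label{eqn:root}
G(x):=\E_\xi[g(x,\xi)]=0,
\end{equation}
where $x\in\R^n$ and only the random map $g$ can be evaluated.
The map $G$ may be a gradient, but in policy evaluation and in games it usually is not.
The method of \citet{RM51} draws independent samples $\xi_t$ and iterates $x_{t+1}=x_t-\alpha_t g_t$ with $g_t=g(x_t,\xi_t)$.
Under the usual conditions on growth, noise and stepsizes, it converges to the root $x_*$ whenever
\begin{equation}\label{eqn:classical}
\langle x-x_*,\,G(x)\rangle\ge\mu\|x-x_*\|^2\qquad\text{for all }x
\end{equation}
with some $\mu>0$.
This hypothesis concerns the equation alone, so it can be checked before an algorithm is chosen.
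We look for a hypothesis of the same kind for methods with many adaptive stepsizes.

\subsection{Block-coordinate stepsizes and aiming}

Split the coordinates into $m$ blocks and let
\begin{equation}\label{eqn:block-sa}
x_{t+1,k}=x_{t,k}-\gamma_{t,k}\,g_{t,k},\qquad k=1,\ldots,m.
\end{equation}
\citet{JX25} derived the \emph{block-coordinate optimal stepsize} (BCOS) rules by approximately minimizing the distance from $x_{t+1}$ to $x_*$.
With $g_t$ as the search direction and a stabilizer $\epsilon>0$, their \emph{conceptual} method is \eqref{eqn:block-sa} with
\begin{equation}\label{eqn:bcos}
\gamma_{t,k}=\frac{\alpha_t}{\sqrt{\E_t\|g_{t,k}\|^2+\epsilon}}.
\end{equation}
They view RMSprop, Adam \citep{KB15} and their own method BCOS-c as ways of estimating such a conditional second moment.

Their convergence theory, and its extension to matrix methods \citep{JX26}, is stated for general equations.
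It replaces \eqref{eqn:classical} by an \emph{aiming condition} on the rescaled direction.
Without weight decay, this requires at least $\sum_k\gamma_{t,k}\langle x_{t,k}-x_{*,k},G_k(x_t)\rangle\ge0$.
The condition involves the noise and the algorithm as well as the equation, and it is not implied by \eqref{eqn:classical}.
It therefore leaves open whether these methods solve the problems that the Robbins--Monro method solves.

Two classes of equations have long been known to tolerate unequal and varying stepsizes \citep{BT89}.
Gradient maps do, because every block decreases the same function.
Fixed-point equations for contractions in a weighted maximum norm do as well \citep{CM69,Tsi94}.
For Euclidean contractions, the available results constrain how the blocks take turns.
They assume asymptotically balanced stepsizes \citep{Bor98}, independent and identically distributed block selection \citep{CP15}, or cyclic sweeps with small steps \citep{CWY17}.
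Stepsizes that depend on the iterate, as \eqref{eqn:bcos} does, need not obey any of these constraints.

\subsection{Contributions and outline}

We determine, up to absolute constants, how much Euclidean coupling between blocks is compatible with adaptive stepsizes.

\begin{itemize}
\item In Section~\ref{sec:threshold}, we consider strongly monotone Lipschitz blocks with a coupling of relative strength $\kappa$.
We show that the threshold for convergence under all admissible stepsizes of range $K$ is $\Theta(1/\log\min\{m,K\})$.
In the worst case, aiming requires $\kappa=\cO(K^{-1/2})$ and max-norm contraction requires $\kappa=\cO(m^{-1/2})$.
\item In Section~\ref{sec:instances}, we show that the order $1/\log m$ is also the threshold for conceptual BCOS, and for Adam with bounded noise and suitable polynomial schedules.
The counterexample is linear, satisfies \eqref{eqn:classical} with equality, and also defeats the simple form of BCOS-c.
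For positive definite linear equations, a lookahead of $\cO(\log\log m)$ plain steps, at a fixed contraction factor, makes conceptual BCOS converge.
\item In Section~\ref{sec:analysis}, we prove convergence.
We bound the oscillation of the whole trajectory and use no Lyapunov function.
\item In Section~\ref{sec:cycle}, we construct the cycle, and Section~\ref{sec:conclusion} concludes.
\end{itemize}

\paragraph{Related ideas}
Triangular truncation of $m\times m$ matrices has norm of order $\log m$, as the Hilbert matrix shows \citep{KP70}.
This fact controls one sweep of a linear Gauss--Seidel method \citep{Osw94}, and our counterexample uses the same matrix.
It does not control nonlinear maps, or schedules that update some blocks arbitrarily many times between two updates of others.
For those we use the interpolation spaces between bounded sequences and sequences of bounded variation \citep{BP74,PX88}, their relation to Besov spaces, and dyadic chaining in the manner of Rademacher and Menshov.
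To our knowledge, the resulting stability theorems are new even without noise.
The cycle differs from the example of \citet{RKK18}, which rests on correlation between a sample and its normalizer, and from the nonconvergent AdamW flow of \citet{WN26}, which has positive weight decay.

\paragraph{Scope}
Our results are asymptotic, concern methods without weight decay, and do not optimize constants.
The counterexample is not a gradient map, so it makes no claim about minimization.
We prove no positive result for BCOS-c or for Adam with a fixed second-moment memory, whose updates are biased in general.

\subsection{Notations}

The $k$th blocks of $x$, $x_t$ and $G$ are $x_k$, $x_{t,k}$ and $G_k$.
We write $\gamma_t\odot g$ for the vector with blocks $\gamma_{t,k}g_k$.
The norm $\|\cdot\|$ is Euclidean, $s_+=\max\{s,0\}$, and $\log$ is the natural logarithm.
We write $\E_t$ for expectation given $\xi_0,\ldots,\xi_{t-1}$, and $\Var_t(g_{t,k})=\E_t\|g_{t,k}-G_k(x_t)\|^2$.
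A stepsize $\gamma_{t,k}$ is \emph{predictable} if these samples determine it.
The noise is \emph{bounded} if $\sup_{x,\xi}\|g(x,\xi)-G(x)\|<\infty$.
The letter $C$ denotes absolute constants, and $C'$ denotes constants that may depend on the problem and the method. Both may change from line to line.

\section{The stability threshold}\label{sec:threshold}

\subsection{Coupling condition}

\begin{assumption}[Coupling of strength $\kappa$]\label{assum}
We have $G_k(x)=H_k(x_k)-T_k(x)$ for $k=1,\ldots,m$.
Each $H_k$ is $\ell$-Lipschitz and satisfies $\langle H_k(z)-H_k(z'),z-z'\rangle\ge\|z-z'\|^2$.
The map $T:\R^n\to\R^n$ is $\kappa$-Lipschitz, with $\kappa<1$.
\end{assumption}

We make three remarks on this assumption.
\begin{itemize}
\item It makes $G$ strongly monotone, so there is a unique root $x_*$ and \eqref{eqn:classical} holds with $\mu=1-\kappa$.
Conversely, a small positive multiple of any strongly monotone Lipschitz map has this form, with $H$ the identity.
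\item The constant $\ell\ge1$ is arbitrary, so each block may be badly conditioned.
Multiplying the blocks of $G$ by different positive constants is also harmless, because these can be absorbed in the stepsizes.
\item It does not imply aiming.
For $G(x)=(x_1-\kappa x_2,\,x_2+\kappa x_1)$ and stepsizes $(K,1)$, the aiming form is $Kx_1^2+x_2^2-(K-1)\kappa x_1x_2$.
This is indefinite once $\kappa>2\sqrt K/(K-1)$.
Nor does it imply contraction in a weighted maximum norm: if $T$ is $\kappa$ times an orthogonal Hadamard matrix, that requires $\kappa<m^{-1/2}$.
\end{itemize}

\subsection{Convergence under all admissible stepsizes}

We call nonnegative predictable stepsizes \emph{admissible} if, almost surely and for every $k$,
\begin{equation}\label{eqn:admissible}
\gamma_{t,k}\to0,\qquad\sum_t\gamma_{t,k}=\infty,\qquad\sum_t\gamma_{t,k}^2\Var_t(g_{t,k})<\infty.
\end{equation}
They have \emph{range} $K\ge2$ if there are positive numbers $\alpha_t$ and $c_k$ such that
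\[
c_k\alpha_t\le\gamma_{t,k}\le Kc_k\alpha_t\qquad\text{for all }t,k.
\]
Thus $K$ limits how much a block adapts over time, and fixed differences between blocks are free.
Range $K=\infty$ means no restriction.

\begin{theorem}[Almost sure convergence]\label{thm:main}
There is an absolute constant $c>0$ with the following property.
Suppose Assumption~\ref{assum} holds and the stepsizes are admissible.
Then the iterates \eqref{eqn:block-sa} converge to $x_*$ almost surely, from every initial point, in each of the following cases:
\begin{enumerate}
\item[(i)] $\kappa\le c/\log(4m)$;
\item[(ii)] the stepsizes have range $K<\infty$ and $\kappa\le1/(48\lceil\log_2K\rceil)$.
\end{enumerate}
\end{theorem}

Case (i) assumes no relation between the stepsizes of different blocks.
Case (ii) does not involve the number of blocks.
Neither involves the block sizes or $\ell$.
Together they are optimal.
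Let $\kappa_*(m,K)$ be the supremum of those $\kappa<1$ for which \eqref{eqn:block-sa} converges almost surely to $x_*$ for every problem with $m$ blocks satisfying Assumption~\ref{assum}, every initial point, and all admissible stepsizes of range $K$.

\begin{theorem}[The threshold]\label{thm:threshold}
There is an absolute constant $c_0>0$ such that, for all $m\ge2$ and $K\in[2,\infty]$,
\[
\frac{c_0}{\log\min\{m,K\}}\le\kappa_*(m,K)\le\frac{32}{\log\min\{m,K\}}.
\]
\end{theorem}

The lower bound follows from Theorem~\ref{thm:main}.
The upper bound is proved in Section~\ref{sec:above}.

\section{Instantiations}\label{sec:instances}

The practical methods use a momentum $d_t$ and an estimator $v_t$:
\begin{equation}\label{eqn:practical}
d_t=\beta d_{t-1}+(1-\beta)g_t,\qquad x_{t+1,k}=x_{t,k}-\alpha_t\frac{d_{t,k}}{\sqrt{v_{t,k}+\epsilon}},
\end{equation}
where $\beta\in[0,1)$ and $d_{-1}=g_0$.
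We consider two estimators:
\begin{align}
v_{t,k}&=(1-\nu_t)v_{t-1,k}+\nu_t\|g_{t,k}\|^2,\qquad v_{0,k}=\|g_{0,k}\|^2,\label{eqn:adam}\\
v_{t,k}&=\beta(2-\beta)\|d_{t-1,k}\|^2+(1-\beta)^2\|g_{t,k}\|^2.\label{eqn:bcosc}
\end{align}
The first, with $\nu_t\in(0,1]$, gives Adam with second smoothing factor $1-\nu_t$, and gives RMSprop when $\beta=0$.
The second is the simple form of the BCOS-c estimator.
As in \citet{JX25}, the initialization takes the place of bias correction.

\subsection{BCOS and Adam below the threshold}

\begin{theorem}\label{thm:methods}
Suppose Assumption~\ref{assum} holds with $\kappa\le c/\log(4m)$, and let $\epsilon>0$.
Then $x_t\to x_*$ almost surely, from every initial point, for each of the following methods.
\begin{enumerate}
\item[(a)] Conceptual BCOS \eqref{eqn:bcos}, provided that $\alpha_t\ge0$, $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$, and $x\mapsto\E\|g(x,\xi)\|^2$ is bounded on bounded sets.
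\item[(b)] Adam \eqref{eqn:practical}--\eqref{eqn:adam} with any $\beta\in[0,1)$, provided that the noise is bounded, $\alpha_t=\alpha(t+1)^{-a}$ and $\nu_t=(t+1)^{-b}$, where $\alpha>0$, $\frac12<a\le1$, $0<b\le1$ and $a+b/2>1$.
\end{enumerate}
\end{theorem}

Part (a) imposes no growth condition on the noise, because the normalization \eqref{eqn:bcos} enforces the last condition in \eqref{eqn:admissible}.

\subsection{Cycles above the threshold}\label{sec:above}

Take $m=n\ge3$ and $h_m=\sum_{i=1}^{m-1}1/i\ge\log m$.
Define
\begin{equation}\label{eqn:hilbert}
G(x)=x-Sx,\qquad S_{ki}=\frac{5}{h_m\,(k-i)}\quad(k\ne i),\qquad S_{kk}=0.
\end{equation}
Hilbert's inequality states that the matrix with off-diagonal entries $1/(k-i)$ and zero diagonal has spectral norm at most $\pi$.
Hence $\|S\|\le16/\log m$.
Since $S$ is skew-symmetric, $x_*=0$ and $\langle x,G(x)\rangle=\|x\|^2$.

\begin{theorem}[Nonconvergence]\label{thm:cycle}
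Fix $m\ge3$, $\beta\in[0,1)$, $\epsilon\in(0,1]$ and $\eta\in(0,1)$.
For the map \eqref{eqn:hilbert}, there are an unbiased oracle with bounded noise, a box $B$ with nonempty interior, and a number $\bar\alpha>0$ with the following property.
Let $x_0\in B$, $\alpha_t>0$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2\le\bar\alpha^2$.
Then, with probability at least $1-\eta$,
\begin{equation}\label{eqn:fail}
0.9\le\|x_t\|_\infty\le1.1\ \text{ for all }t,\qquad\text{and }\{x_t\}\text{ does not converge},
\end{equation}
for each of the following methods: conceptual BCOS; Adam with any weights satisfying $\alpha_{t-1}\le\bar\alpha\nu_t$; and BCOS-c with the estimator \eqref{eqn:bcosc}.
Moreover, \eqref{eqn:fail} holds for \eqref{eqn:block-sa} with exact evaluations and some admissible stepsizes of range $10^4m$.
\end{theorem}

The condition on $\nu_t$ holds for every constant smoothing factor when the stepsizes are small.
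It also holds for the schedules of Theorem~\ref{thm:methods}(b) when $b\le a$ and $\alpha$ is small.
So the same version of Adam converges below the threshold and can cycle above it.
Along the cycle we will have $g_{t,k}^2=\E_t[g_{t,k}^2]$, so better estimation of the conditional second moment cannot prevent the failure.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:threshold}]
Let $N=\min\{m,K\}$.
Since $\kappa_*\le1$, we may assume $\log N>32$.
Then $m'=\lfloor N/10^4\rfloor\ge\sqrt N$.
Apply the last statement of Theorem~\ref{thm:cycle} in dimension $m'$, and append $m-m'$ coordinates with $G_k(x)=x_k$ and stepsize $\alpha_t$.
The range is at most $K$, and the coupling is at most $16/\log m'\le32/\log N$.
\end{proof}

\subsection{BCOS with lookahead}

For linear equations, a few plain steps bring any coupling below the threshold.

\begin{corollary}\label{cor:lookahead}
Let $g(x,\xi)=A(\xi)x-b(\xi)$ have square-integrable coefficients, and suppose that $A=\E[A(\xi)]$ satisfies $A+A^\top\succ0$.
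Fix $s>0$ with $\kappa_0:=\|I-sA\|<1$.
In \eqref{eqn:block-sa}--\eqref{eqn:bcos}, replace $g_t$ by $x_t-x_t'$, where $x_t'$ is obtained from $x_t$ by $j$ Robbins--Monro steps of size $s$ with fresh samples.
If $\kappa_0^{\,j}\le c/\log(4m)$ and $\{\alpha_t\}$ is as in Theorem~\ref{thm:methods}(a), then $x_t\to x_*$ almost surely.
\end{corollary}

\begin{proof}
By independence, the new direction has mean $(I-(I-sA)^j)(x_t-x_*)$ and a second moment that is bounded on bounded sets.
Apply Theorem~\ref{thm:methods}(a) with $\kappa=\kappa_0^{\,j}$.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

We regard block $k$ as a system that follows the input $y_{t,k}=T_k(x_t)$ at a speed of its own choosing.
The analysis has two stages.
First, we bound the oscillation of the outputs by that of the inputs.
Second, we close the loop using the Lipschitz constant of $T$.
One logarithm is lost on the way around the loop.
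In Section~\ref{sec:blocks} it comes from the number of relevant amplitudes, and in Section~\ref{sec:range} from the number of relevant time scales.

\subsection{Length at a given resolution}

For a finite sequence $z=(z_t)$ in a Euclidean space, let $\len(z)=\sum_t\|z_{t+1}-z_t\|$.
Put $\theta=1/\log(4m)\in(0,1)$ and $p=2+\theta$, and define
\[
L_r(z)=\inf\Bigl\{\len(z'):\ \max_t\|z_t-z'_t\|\le r\Bigr\},\qquad
[z]=\Bigl(\int_0^\infty r^\theta L_r(z)\,dr\Bigr)^{1/p}.
\]
For an infinite sequence, we take the supremum over initial segments.
The function $L_r$ is nonincreasing in $r$.
For every $\kappa$-Lipschitz map $T$, the definition gives
\begin{equation}\label{eqn:subadd}
L_{r+r'}(z+z')\le L_r(z)+L_{r'}(z'),\qquad L_{\kappa r}(T(z))\le\kappa L_r(z).
\end{equation}
Consequently $[T(z)]\le\kappa[z]$.
Also, $[z]^p$ is convex and absolutely $p$-homogeneous, so $[\,\cdot\,]$ is a seminorm.

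The \emph{greedy approximation} $z^{\langle r\rangle}$ starts at the first term of $z$.
It keeps its value until $z_t$ is at distance more than $r$ from that value, and then jumps to $z_t$.
Its jumps exceed $r$, so any sequence within $r/4$ of $z$ travels at least half of each of them.
Hence
\begin{equation}\label{eqn:greedy}
L_r(z)\le\len(z^{\langle r\rangle})\le2L_{r/4}(z).
\end{equation}
In particular, if $[z]<\infty$, then every greedy approximation has finitely many jumps, and $z$ converges.

We will use two elementary bounds:
\begin{equation}\label{eqn:elementary}
[z]\le\len(z),\qquad [z]^p\le2\sum_i\|s_i\|^p,
\end{equation}
where $s_1,s_2,\ldots$ are the values of $z$ on consecutive intervals on which it is constant.
The first holds because $L_r(z)\le\len(z)$, with $L_r(z)=0$ for $r\ge\len(z)$.
For the second, replace the values of norm at most $r$ by zero.
This gives $L_r(z)\le2\sum_i\|s_i\|\mathbf 1\{\|s_i\|>r\}$, which we integrate against $r^\theta$.

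\subsection{Analysis for arbitrary stepsizes}\label{sec:blocks}

We write $z_k$ for the sequence of $k$th blocks of $z$, and set $\bl{z}=(\sum_k[z_k]^p)^{1/p}$.
The core of case (i) is a deterministic statement.

\begin{proposition}\label{prop:pathwise}
Suppose Assumption~\ref{assum} holds with $\kappa\le c/\log(4m)$.
Let $0\le\gamma_{t,k}\le\ell^{-2}$ and
\begin{equation}\label{eqn:perturbed}
x_{t+1}=x_t-\gamma_t\odot G(x_t)+w_{t+1}-w_t.
\end{equation}
Then $\bl{x}\le C\bigl(\|G(x_0)\|+\ell\bl{w}\bigr)$.
If $\bl{w}<\infty$, then $x_t$ has a limit $x_\infty$, and $G_k(x_\infty)=0$ for every $k$ with $\sum_t\gamma_{t,k}=\infty$.
\end{proposition}

For example, take $H$ to be the identity, $w=0$ and $\gamma_{t,k}\in\{0,1\}$.
The proposition then says that the updates $x_k\leftarrow T_k(x)$ find the fixed point of $T$ in every order that visits each block infinitely often.

The proof rests on two lemmas.
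The first compares the oscillation of a vector sequence with that of its blocks.

\begin{lemma}\label{lem:compare}
For every finite sequence $z$ in $\R^n$,
\[
[z]^p\le C\log(4m)\,\bl{z}^p\qquad\text{and}\qquad\bl{z}^p\le C\log(4m)\,[z]^p.
\]
Consequently, $\bl{T(z)}\le C\kappa\log(4m)\,\bl{z}$.
\end{lemma}

\begin{proof}
\emph{First inequality.}
Fix $R>0$ and put $r_0=R/(4\sqrt m)$.
Given a vector $u$ with $\|u\|>R$, let $a_k=(\|u_k\|-r_0)_+$.
Then $\|a\|\ge\|u\|-R/4$.
With $b_k=Ra_k/(2\|a\|)\in[0,R/2]$, we obtain
\[
\sum_k\int_{r_0}^R(\|u_k\|-r)_+\,dr\ \ge\ \sum_k\int_0^{b_k}(a_k-s)\,ds
=\frac R2\|a\|-\frac{R^2}8\ \ge\ \frac R4\|u\|.
\]
Apply this to the jumps $u^1,u^2,\ldots$ of $z^{\langle R\rangle}$.
They are increments of $z$ over nonoverlapping intervals, so $\sum_i(\|u^i_k\|-r)_+\le L_{r/2}(z_k)$.
Therefore
\[
L_R(z)\le\frac4R\sum_k\int_{R/(4\sqrt m)}^RL_{r/2}(z_k)\,dr.
\]
Multiply by $R^\theta$ and integrate over $R$.
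The first inequality follows from Fubini's theorem and
\[
\int_r^{4\sqrt m\,r}R^{\theta-1}dR\le(4m)^\theta\log(4m)\,r^\theta=e\log(4m)\,r^\theta.
\]

\emph{Second inequality.}
For $j\in\Z$, let $N_j$ be the number of jumps of $z^{\langle2^j\rangle}$, and let $n_j=N_j+N_{j+1}$.
By \eqref{eqn:greedy}, $2^jN_j\le2L_r(z)$ for all $r\in[2^{j-3},2^{j-2}]$.
Hence
\begin{equation}\label{eqn:count}
\sum_j2^{jp}n_j\le C[z]^p.
\end{equation}
Let $\Delta^j=z^{\langle2^j\rangle}-z^{\langle2^{j+1}\rangle}$.
Only finitely many $\Delta^j$ are nonzero, and $z-\sum_j\Delta^j$ is constant.
The sequence $\Delta^j$ starts at zero, has at most $n_j$ jumps, and is bounded in norm by $3\cdot2^j$.
Every vector $s$ satisfies $\sum_k\|s_k\|^p\le\|s\|^p$ and $\sum_k\|s_k\|\le\sqrt m\|s\|$.
With \eqref{eqn:elementary}, this gives
\begin{equation}\label{eqn:pieces}
\sum_k[\Delta^j_k]^p\le54\cdot2^{jp}n_j,\qquad\sum_k\len(\Delta^j_k)\le6\sqrt m\,2^jn_j.
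\end{equation}
Fix $r>0$ and divide the indices $j$ into three groups.
The terms with $2^j\le r/12$ have a sum bounded by $r/2$, which we approximate by zero.
There are at most $J=\lceil\log_2(12\sqrt m)\rceil$ indices with $r/12<2^j\le r\sqrt m$, and we approximate each of these terms within $r/(2J)$.
We keep the remaining terms exactly.
By \eqref{eqn:subadd},
\[
L_r(z_k)\le\sum_jL_{r/(2J)}(\Delta^j_k)+\sum_{j:\,2^j>r\sqrt m}\len(\Delta^j_k).
\]
Sum over $k$ and integrate against $r^\theta$.
Since $\int_0^{2^j/\sqrt m}r^\theta dr\le2^{j(1+\theta)}/\sqrt m$, the bounds \eqref{eqn:pieces} give
\[
\bl{z}^p\le\bigl(54(2J)^{1+\theta}+6\bigr)\sum_j2^{jp}n_j.
\]
We have $J\le C\log(4m)$, and hence $(2J)^\theta\le C$.
Now \eqref{eqn:count} proves the second inequality.
The last claim combines the two inequalities with $[T(z)]\le\kappa[z]$ and $2/p\le1$.
\end{proof}

The second lemma shows that a single block amplifies oscillation by at most an absolute constant, whatever its stepsizes.

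\begin{lemma}\label{lem:track}
Let $H$ be $1$-strongly monotone and $\ell$-Lipschitz, and let $0\le\gamma_t\le\ell^{-2}$.
Suppose that the finite sequences $x,y,w$ satisfy $y_0=H(x_0)$ and
\[
x_{t+1}=x_t-\gamma_t\bigl(H(x_t)-y_t\bigr)+w_{t+1}-w_t.
\]
Then $[x]\le C([y]+\ell[w])$.
\end{lemma}

\begin{proof}
Let $0\le\gamma\le\ell^{-2}$, and let $D$ be either $\gamma(H(z+e)-H(z))$ or $H(z)-H(z-\gamma e)$.
In both cases $\langle D,e\rangle\ge\gamma\|e\|^2$ and $\|D\|\le\gamma\ell\|e\|$.
Thus
\begin{equation}\label{eqn:contract}
\|e-D\|\le\sqrt{1-\gamma}\,\|e\|\le(1-\gamma/2)\|e\|.
\end{equation}
Fix $r>0$.
Let $\tilde x$ solve the same recursion from $x_0$, with inputs $\tilde y=y^{\langle r\rangle}$ and $\tilde w=w^{\langle r/\ell\rangle}$.

We first show that $\tilde x$ is close to $x$.
Put $e_t=(x_t-w_t)-(\tilde x_t-\tilde w_t)$.
Then $e_0=0$ and $\|H(x_t)-H(\tilde x_t+e_t)\|\le r$.
By \eqref{eqn:contract},
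\[
\|e_{t+1}\|\le(1-\gamma_t/2)\|e_t\|+2\gamma_tr.
\]
Hence $\|e_t\|\le4r$ and $\|x_t-\tilde x_t\|\le5r$ for all $t$.

Next we bound the length of $\tilde x$.
The residual $\rho_t=H(\tilde x_t)-\tilde y_t$ starts at zero, and \eqref{eqn:contract} gives
\[
\|\rho_{t+1}\|\le(1-\gamma_t/2)\|\rho_t\|+\|\tilde y_{t+1}-\tilde y_t\|+\ell\|\tilde w_{t+1}-\tilde w_t\|.
\]
Summing yields $\sum_t\gamma_t\|\rho_t\|\le2\len(\tilde y)+2\ell\len(\tilde w)$.
Therefore $\len(\tilde x)\le2\len(\tilde y)+3\ell\len(\tilde w)$, and by \eqref{eqn:greedy},
\[
L_{5r}(x)\le4L_{r/4}(y)+6L_{r/4}(\ell w).
\]
Integrating against $r^\theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pathwise}]
We first work on a finite horizon, where all seminorms are finite.
Let $y_t=T(x_t)$ for $t\ge0$.
Prepend a time $-1$ with $x_{-1}=x_0$, $w_{-1}=w_0$, $\gamma_{-1}=0$ and $y_{-1}=H(x_0)$.
Then $y$ differs from $T(x)$ only at time $-1$, where the difference is $G(x_0)$.
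Apply Lemma~\ref{lem:track} to every block, and then use Lemma~\ref{lem:compare} and \eqref{eqn:elementary}:
\[
\bl{x}\le C\bigl(\bl{y}+\ell\bl{w}\bigr)\le C\kappa\log(4m)\,\bl{x}+C\|G(x_0)\|+C\ell\bl{w}.
\]
Choose $c$ so that the coefficient of $\bl{x}$ on the right is at most $1/2$.
This proves the bound, uniformly in the horizon.

If $\bl{w}<\infty$, then both $w_t$ and $x_t$ converge, and so does the series $\sum_t\gamma_{t,k}G_k(x_t)$.
Since $G_k(x_t)\to G_k(x_\infty)$, this limit is zero whenever $\sum_t\gamma_{t,k}=\infty$.
\end{proof}

It remains to check that the noise has finite seminorm.
This is why we took $p>2$.
The argument is the standard proof of the martingale jump inequality \citep{Lep76,PX88}.

\begin{lemma}\label{lem:martingale}
Let $\{M_t\}$ be adapted, with $M_0=0$, $\E_t[M_{t+1}-M_t]=0$, and $\sum_t\E_t\|M_{t+1}-M_t\|^2<\infty$ almost surely.
Then $[M]<\infty$ almost surely.
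\end{lemma}

\begin{proof}
By stopping just before the sum of conditional variances exceeds an integer $s$, we may assume that this sum is at most $s$.
The jumps of $M^{\langle r\rangle}$ are increments of $M$ between successive stopping times, so the expected sum of their squared norms is at most $s$.
Each jump exceeds $r$, which gives $\E L_r(M)\le s/r$.
As $\theta>0$, the integral $\int_0^Rr^\theta L_r(M)\,dr$ is almost surely finite for every integer $R$.
Finally, $L_r(M)=0$ for $r\ge\sup_t\|M_t\|$, and this supremum is almost surely finite.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(i) and~\ref{thm:methods}(a)]
The iteration \eqref{eqn:block-sa} has the form \eqref{eqn:perturbed} with
\begin{equation}\label{eqn:noise}
w_t=-\sum_{s<t}\gamma_s\odot\bigl(g_s-G(x_s)\bigr).
\end{equation}
By \eqref{eqn:admissible} and Lemma~\ref{lem:martingale}, $\bl{w}<\infty$ almost surely.
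Apply Proposition~\ref{prop:pathwise} on each sample path, starting at a time after which all stepsizes are at most $\ell^{-2}$.
This proves Theorem~\ref{thm:main}(i).

For conceptual BCOS, $\gamma_{t,k}\le\alpha_t/\sqrt\epsilon\to0$ and $\gamma_{t,k}^2\Var_t(g_{t,k})\le\alpha_t^2$.
The same argument shows that $x_t$ converges.
The second moments are then bounded along the trajectory.
Hence $\sum_t\gamma_{t,k}=\infty$ for every $k$, and the limit is $x_*$.
\end{proof}

The proof of Theorem~\ref{thm:methods}(b) also reduces to Proposition~\ref{prop:pathwise}, and is given in Appendix~\ref{app:adam}.

\subsection{Analysis for stepsizes of bounded range}\label{sec:range}

For case (ii) we pass to continuous time.
Fix an initial point $x_0$ and measurable rates $\gamma_k(t)\in[c_k,Kc_k]$.
An \emph{input} is a bounded measurable function $y:\R\to\R^n$ with $y(t)=H(x_0)$ for $t<0$.
Its \emph{response} $x=\cR y$ equals $x_0$ for $t\le0$, and afterwards solves
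\[
\dot x_k=-\gamma_k(t)\bigl(H_k(x_k)-y_k(t)\bigr),\qquad k=1,\ldots,m.
\]
We now measure oscillation by the Besov seminorm
\[
\Omega(z)=\sup_{h>0}\ h^{-1/2}\,\|z(\cdot+h)-z\|_{L^2(\R)}.
\]
It satisfies $\Omega(T(z))\le\kappa\Omega(z)$ in every dimension.

\begin{lemma}\label{lem:besov}
Let $J=2\lceil\log_2K\rceil$.
Every input satisfies $\Omega(\cR y)\le6J\,\Omega(y)$.
\end{lemma}

\begin{proof}
We begin with two estimates for a single block, omitting its index.
The distance $e=\|\cR y-\cR y'\|$ satisfies $\frac{d}{dt}e^2\le\gamma(\|y-y'\|^2-e^2)$.
Hence
\begin{equation}\label{eqn:R1}
\|e\|_{L^\infty}\le\|y-y'\|_{L^\infty},\qquad\|e\|_{L^2}\le\sqrt K\,\|y-y'\|_{L^2}.
\end{equation}
Next, suppose that $y$ is Lipschitz on $\R$ with $\|\dot y\|\le f$, and let $x=\cR y$.
Strong monotonicity gives $\langle\frac d{dt}H(x),\dot x\rangle\ge\|\dot x\|^2$ almost everywhere.
It follows that $\|H(x)-y\|$ is at most the solution of $\dot\rho=f-\gamma\rho$ with $\rho(0)=0$.
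Write $\cP f=\gamma\rho$, extended by zero to $t<0$.
The operator $\cP$ is linear, and for $f\ge0$,
\begin{equation}\label{eqn:R2}
\|\dot x\|\le\cP f,\qquad\|\cP f\|_{L^1}\le\|f\|_{L^1},\qquad\|\cP f\|_{L^2}\le\sqrt K\,\|f\|_{L^2}.
\end{equation}
For the last bound, multiply the equation by $\rho$ to get $\int\gamma\rho^2\le\int f\rho$ on every interval $[0,t]$.
The Cauchy--Schwarz inequality then gives $\int\gamma\rho^2\le\int f^2/\gamma$.

Now let $y$ be an input with $\Omega:=\Omega(y)<\infty$.
Its moving averages $y^{[s]}(t)=s^{-1}\int_0^sy(t-u)\,du$ are Lipschitz inputs, and
\begin{equation}\label{eqn:averages}
\|y-y^{[s]}\|_{L^2}\le\sqrt s\,\Omega,\qquad\|\dot y^{[s]}\|_{L^2}\le\Omega/\sqrt s.
\end{equation}
Fix $h>0$ and put $s_j=2^{j-J/2}h$ for $0\le j\le J$.
Then $s_0\le h/K$ and $s_J\ge Kh$.
With $\Delta^j=y^{[s_j]}-y^{[s_{j+1}]}$, we have
\[
y^{[s_0]}=y^{[s_J]}+\sum_{j<J}\Delta^j,\qquad\|\Delta^j\|_{L^2}\|\dot\Delta^j\|_{L^2}\le5\Omega^2.
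\]
Let $x'=\cR y^{[s_0]}$.
Fix a block $k$ and a number $r>0$.
Subtract from each $\Delta^j_k(t)$ its projection onto the ball of radius $r$.
This operation is $1$-Lipschitz and vanishes on the ball.
It changes $y_k^{[s_0]}$ by at most $Jr$, and the speed of the resulting input is at most $f_k+f_{k,r}$, where
\[
f_k=\|\dot y_k^{[s_J]}\|,\qquad f_{k,r}=\sum_{j<J}\|\dot\Delta_k^j\|\,\mathbf 1\{\|\Delta_k^j\|\ge r\}.
\]
Define
\[
D_k(t)=\Bigl(\|x'_k(t+h)-x'_k(t)\|-\int_t^{t+h}\cP f_k\Bigr)_+.
\]
By \eqref{eqn:R1} and \eqref{eqn:R2}, $D_k(t)\le2Jr+\int_t^{t+h}\cP f_{k,r}$.
Therefore $\int(D_k-2Jr)_+\,dt\le h\|f_{k,r}\|_{L^1}$.
The function $D_k$ does not depend on $r$.
Integrating over $r>0$ and summing over $k$ gives
\[
\frac1{4J}\sum_k\|D_k\|_{L^2}^2\le h\sum_{j<J}\sum_k\int\|\Delta^j_k\|\,\|\dot\Delta^j_k\|\,dt\le5Jh\,\Omega^2.
\]
By \eqref{eqn:R2} and \eqref{eqn:averages}, the vector with entries $\int_t^{t+h}\cP f_k$ has $L^2$ norm at most $h\sqrt{K/s_J}\,\Omega\le\sqrt h\,\Omega$.
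By \eqref{eqn:R1} and \eqref{eqn:averages}, $\|\cR y-x'\|_{L^2}\le\sqrt{Ks_0}\,\Omega\le\sqrt h\,\Omega$.
Adding these contributions, we obtain
\[
\Omega(\cR y)\le(\sqrt{20}\,J+3)\,\Omega\le6J\,\Omega,
\]
where the last step uses $J\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The hypothesis is $\kappa\le1/(24J)$.

\emph{Closing the loop.}
Let $x$ solve $\dot x=-\gamma(t)\odot G(x)$ from $x_0$, and set $x(t)=x_0$ for $t<0$.
We do not yet know that $\Omega(x)$ is finite, so we fix $\tau>0$ and reflect the path:
\[
\check x(t)=x(\tau-|t-\tau|),\qquad y(t)=T(\check x(t))+G(x_0)\mathbf 1\{t<0\}.
\]
The path $\check x$ is Lipschitz and equals $x_0$ outside $[0,2\tau]$.
Thus $y$ is an input with
\[
\Omega(y)\le\kappa\,\Omega(\check x)+\|G(x_0)\|<\infty,
\]
and $\hat x=\cR y$ agrees with $x$ on $(-\infty,\tau]$.

We claim that $\Omega(\check x)\le2\Omega(\hat x)$.
In $\int\|\check x(t+h)-\check x(t)\|^2dt$, the ranges $t\le\tau-h$ and $t\ge\tau$ each contribute at most $h\Omega(\hat x)^2$.
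Let $\bar x$ be the mean of $x$ on $I=[\tau-h,\tau]$.
The remaining range contributes at most
\[
4\int_I\|x-\bar x\|^2=\frac2h\int_I\int_I\|x(s)-x(s')\|^2\,ds\,ds'\le\frac4h\int_0^hu\,\Omega(\hat x)^2\,du=2h\,\Omega(\hat x)^2.
\]
This proves the claim.
Lemma~\ref{lem:besov} now gives $\Omega(y)\le12J\kappa\,\Omega(y)+\|G(x_0)\|$, so $\Omega(y)\le2\|G(x_0)\|$.

\emph{Uniform decay.}
On $[0,\tau]$ we have $G(x)=H(\hat x)-y$.
Compare with $x'=\cR y^{[1]}$, whose residual has norm at most $\|\dot x'\|/\min_kc_k$.
The estimates \eqref{eqn:R1}--\eqref{eqn:averages} give
\[
\|H(\hat x)-y\|_{L^2}\le\Bigl(\ell\sqrt K+1+\sqrt K/\min_kc_k\Bigr)\Omega(y).
\]
Let $V(t)=\|x(t)-x_*\|^2$, which is comparable to $\|G(x(t))\|^2$.
Letting $\tau\to\infty$, we obtain $\int_0^\infty V\le C'V(0)$.
Since $|\dot V|\le C'V$, it follows that $\sup V\le C'V(0)$.
The constants depend neither on the initial point nor on the choice of rates in $[c_k,Kc_k]$.
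Hence $V(t)\le C'V(s)$ whenever $s\le t$, and integration over $s\in[0,t]$ gives $tV(t)\le C'V(0)$.
So there is a time $\tau_0$, common to all solutions, such that $\|x(t)-x_*\|\le\frac14\|x_0-x_*\|$ for $t\ge\tau_0$.

\emph{The iterates.}
By \eqref{eqn:admissible}, we have $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, and the sequence \eqref{eqn:noise} converges almost surely.
Fix such a sample path.
Give step $t$ the duration $\alpha_t$ and the rates $\gamma_{t,k}/\alpha_t$.
Then \eqref{eqn:perturbed} is a perturbed Euler scheme for a uniformly Lipschitz field that vanishes at $x_*$.
By Gronwall's inequality, for a duration $\tau_0+1$ after any large index $t$, the iterates differ from the solution started at $x_t$ by at most
\[
C'\Bigl(\|x_t-x_*\|\sup_{s\ge t}\alpha_s+\sup_{s\ge t}\|w_s-w_t\|\Bigr).
\]
Choose indices $t_1<t_2<\cdots$ separated by durations in $[\tau_0,\tau_0+1]$.
For large $i$,
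\[
\|x_{t_{i+1}}-x_*\|\le\tfrac12\|x_{t_i}-x_*\|+o(1),
\]
and the intermediate iterates are within $C'\|x_{t_i}-x_*\|+o(1)$ of $x_*$.
Therefore $x_t\to x_*$.
\end{proof}

\section{Construction of the cycle}\label{sec:cycle}

Consider the map \eqref{eqn:hilbert} at a point whose first $k-1$ coordinates equal $1$ and whose last $m-k$ coordinates equal $-1$.
All the terms of $(Sx)_k$ then have the same sign, and they are strong enough to carry coordinate $k$ from $-1$ to $1$.
If the coordinates move one at a time, they all change sign in turn, and the process repeats.
We will make a coordinate wait for its turn by giving it a large second moment.

\subsection{A robust cycle for the mean dynamics}

Extend the coordinates of $z\in\R^m$ and of $G$ to all integer indices by $z_{j+m}=-z_j$ and $G_{j+m}=-G_j$.
For each $k$ we have $h_m\le\sum_{i\ne k}1/|k-i|\le2h_m$.
Therefore $\|G(z)\|_\infty\le11\|z\|_\infty$, and for every $j\in\Z$,
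\begin{equation}\label{eqn:push}
z_j\le\tfrac32\ \text{ and }\ z_i\ge\tfrac12\ \text{ for }j-m<i<j\qquad\Longrightarrow\qquad-G_j(z)\ge1.
\end{equation}
Fix $\Lambda\ge1$, and let $\rho=1/20$, $\delta=1/(10^4\Lambda m)$ and $\chi(s)=\min\{1,(1+s/\delta)_+\}$.
Define
\[
u_j=4(z_j-1)+(z_{j+1}+1),\qquad A_j=\chi(u_{j-1})\,\chi(-u_j),\qquad\omega_j(z)=\max\{\delta,A_j,A_{j+m}\}.
\]
The functions $\omega_j$ are Lipschitz, take values in $[\delta,1]$, and are $m$-periodic in $j$.
The quantity $u_j$ changes sign when coordinate $j$ hands over to coordinate $j+1$.
Finally, define the boxes
\[
B_j=\Bigl\{z:\ |z_j|\le\rho,\quad|z_{j-i}-1|\le\frac\rho2\Bigl(1+\frac im\Bigr)\ \text{ for }1\le i<m\Bigr\}.
\]

\begin{lemma}\label{lem:ring}
Let $f$ be a Lipschitz vector field.
Suppose that on the cube $\|z\|_\infty\le2$ we have $f_k(z)=-\lambda_k(z)\omega_k(z)G_k(z)$ with $\lambda_k(z)\in[1,\Lambda]$.
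Then every solution of $\dot z=f(z)$ starting in $B_j$ reaches, at a time in $[1/(14\Lambda),3]$, a point whose $\ell_\infty$-ball of radius $\rho/(4m)$ lies in $B_{j+1}$.
Until then, $1-\rho\le\|z\|_\infty\le1+\rho$.
\end{lemma}

\begin{proof}
Let $R_j$ be the region defined by
\[
|z_i-1|\le\rho\ \ (j-m<i<j),\qquad|z_j|\le1+\rho,\qquad u_{j-1}\ge-\delta,\qquad u_j\le-\delta.
\]
On $R_j$ we have $\|G\|_\infty\le12$.
We also have $u_i>\delta$ for $j-m<i\le j-2$, and $u_i\le-\delta$ for $j\le i<j+m$.
Hence, over a period of $2m$ indices, all $A_i$ vanish except
\[
A_{j-1}=\chi(-u_{j-1})\qquad\text{and}\qquad A_j=\chi(u_{j-1}).
\]
By \eqref{eqn:push}, $\dot z_j\ge\omega_j>0$ on $R_j$.
There are two cases.
\begin{itemize}
\item Suppose $u_{j-1}\le\delta$.
Then $z_j\le-1+4\rho+\delta\le-\frac12$, so \eqref{eqn:push} also gives $\dot z_{j-1}\ge\omega_{j-1}$.
One of $\omega_{j-1}$ and $\omega_j$ equals $1$, and hence $\dot u_{j-1}\ge1$.
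\item Suppose $u_{j-1}\ge\delta$.
Then $\dot z_j\ge1$ and $\dot u_{j-1}\ge1-48\Lambda\delta>0$.
\end{itemize}
Thus $u_{j-1}$ increases during a stay in $R_j$, and the first case lasts at most $2\delta$.
During a stay of length at most $3$, every coordinate other than the $j$th moves by at most
\begin{equation}\label{eqn:leak}
12\Lambda(3\delta+2\delta)\le\rho/(8m).
\end{equation}

A solution starting in $B_j$ starts in $R_j$ with $u_{j-1}>\delta$.
The constraints $|z_i-1|\le\rho$ hold with slack at least $\rho/(2m)$, so \eqref{eqn:leak} keeps them strict.
The coordinate $z_j$ increases, and $u_j\le-\delta$ forces $z_j\le1+\rho/4$.
The solution therefore stays in $R_j$ until $u_j=-\delta$, which happens within time $1+2\rho$.
At that moment,
\begin{equation}\label{eqn:reset}
|z_j-1|\le(\rho+\delta)/4.
\end{equation}
This takes time at least $(1-2\rho)/(12\Lambda)\ge1/(14\Lambda)$.

The solution is now in $R_{j+1}$, and both $u_j$ and $z_{j+1}$ are strictly increasing.
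By \eqref{eqn:leak} and \eqref{eqn:reset}, the remaining constraints of $R_{j+1}$ stay strict until $z_{j+1}=0$.
This takes a further time of at most $2\delta+1+\rho$.

Over the two stays, each coordinate $z_{j-i}$ with $1\le i\le m-2$ has moved by at most $\rho/(4m)$.
Its allowance in $B_{j+1}$ exceeds its allowance in $B_j$ by $\rho/(2m)$.
Finally, \eqref{eqn:leak} and \eqref{eqn:reset} give $|z_j-1|\le\rho/2$, and $z_{j+1}=0$.
So every constraint of $B_{j+1}$ holds with slack at least $\rho/(4m)$.
\end{proof}

\subsection{Realizing the cycle through the noise}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Take $\Lambda=4/(1-\beta)^2$ and $B=B_1$.
Let $\bar G_k$ be $G_k$ clipped to $[-22,22]$, and put
\[
\sigma_k(x)=22/\omega_k(x),\qquad q_k(x)=\bar G_k(x)/\sigma_k(x)\in[-1,1].
\]
With $\xi$ uniform on $[-1,1]^m$, define
\[
\bar g_k(x,\xi)=\sigma_k(x)\,\sign\bigl(q_k(x)-\xi_k\bigr),\qquad g=\bar g+G-\bar G.
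\]
The oracle $g$ is unbiased for $G$ and has bounded noise.
It equals $\bar g$ on the cube $\|x\|_\infty\le2$.
We will show that the run with $\bar g$ stays in this cube, so it suffices to analyze that run.

\emph{The mean update.}
Write each method as $x_{t+1}=x_t-\alpha_tU_t$.
Let $\bar U(x)$ be the stationary mean of $U_t$ when all samples are drawn at the fixed point $x$.
For conceptual BCOS and Adam, the identity $\bar g_k^2=\sigma_k^2$ gives
\[
\bar U_k=q_k\big/\sqrt{1+\epsilon/\sigma_k^2}.
\]
For BCOS-c, let $D=d_{t-1,k}/\sigma_k\in[-1,1]$.
Averaging over the current sample gives
\[
\bar U_k=\E\left[\frac{\beta D+(1-\beta)q_k}{\sqrt{\beta(2-\beta)D^2+(1-\beta)^2+\epsilon/\sigma_k^2}}\right].
\]
Suppose $q_k\ge0$; the other case is symmetric.
The denominator lies in $[1-\beta,2]$, so the second term contributes between $(1-\beta)q_k/2$ and $q_k$.
The first term is an odd, nondecreasing function of $D$ with Lipschitz constant at most $1/(1-\beta)$.
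Let $D_0$ be the value of $D$ obtained from the same samples $\xi$ with $q_k$ replaced by zero.
Then $D_0$ is symmetric, $D\ge D_0$, and $\E[D-D_0]=q_k$.
So the first term contributes between $0$ and $q_k/(1-\beta)$.

For all three methods, $\bar U_k$ is therefore $q_k$ times a factor in $[(1-\beta)/2,\,2/(1-\beta)]$.
It is Lipschitz in $x$, as shown below.
Hence $f=-44\bar U/(1-\beta)$ satisfies the hypothesis of Lemma~\ref{lem:ring}.

\emph{Averaging.}
The updates $U_t$ are bounded by a constant $C'$, and
\begin{equation}\label{eqn:coupling}
\E\|\bar g(x,\xi)-\bar g(x',\xi)\|\le C'\|x-x'\|.
\end{equation}
For Adam, the error $e_t=|v_{t,k}-\sigma_k(x_t)^2|$ satisfies $e_0=0$ and $e_t\le(1-\nu_t)(e_{t-1}+C'\alpha_{t-1})$.
Since $\alpha_{t-1}\le\bar\alpha\nu_t$, induction gives $e_t\le C'\bar\alpha$.
Thus, for each method, $U_t$ is within $C'\bar\alpha$ of a fixed Lipschitz function of $(x_t,d_{t-1},g_t)$.
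Together with \eqref{eqn:coupling}, the same representation shows that $\bar U$ is Lipschitz.

Fix an integer $N\ge1$ and let $t\ge N$.
Replace the samples $g_{t-N},\ldots,g_t$ by samples at $x_{t-N}$ with the same $\xi$'s.
Replace the older part of the momentum, which has weight $\beta^N$, by a stationary one.
By \eqref{eqn:coupling},
\[
\bigl\|\E_{t-N}[U_t]-\bar U(x_t)\bigr\|\le C'(\beta^N+N\bar\alpha).
\]
The series $\sum_{t\ge N}\alpha_t(U_t-\E_{t-N}[U_t])$ splits into $N+1$ martingales, according to $t$ modulo $N+1$.
By Doob's inequality, all its partial sums have norm at most $\zeta$ with probability at least $1-C'N^2\bar\alpha^2/\zeta^2$.

On this event, Gronwall's inequality applies from every starting index $t$.
While the elapsed sum of stepsizes is at most $132/(1-\beta)+1$, the iterates stay within $C'(\zeta+\beta^N+N\bar\alpha)$ of the solution of $\dot z=-\bar U(z)$ started at $x_t$.
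Choose $\zeta$ and $N$, and then $\bar\alpha$, so that the event has probability at least $1-\eta$, and so that both this error and the motion of the solution during one step are less than $\rho/(8m)$.

By Lemma~\ref{lem:ring} and $\sum_t\alpha_t=\infty$, the iterates then visit $B_1,B_2,B_3,\ldots$ in succession, and $0.9\le\|x_t\|_\infty\le1.1$ throughout.
The compact sets $B_j$ and $B_{j+m}=-B_j$ are disjoint, so the iterates do not converge.

For the last statement, take $\Lambda=1$, $g=G$ and $\gamma_{t,k}=\alpha_t\omega_k(x_t)$.
These stepsizes are admissible and have range $1/\delta=10^4m$.
The iteration is Euler's scheme for the field in Lemma~\ref{lem:ring} with $\lambda_k=1$, and the same argument applies without noise.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The classical condition \eqref{eqn:classical} does not guarantee convergence once the stepsizes follow conditional second moments.
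In high dimension it fails to do so even for linear maps arbitrarily close to the identity.
Some additional hypothesis, such as the aiming condition of Jiang and Xiao, is therefore necessary.
For strongly monotone Lipschitz blocks, however, one can use a hypothesis on the equation alone, and the right one is logarithmic.
A coupling of order $1/\log m$ is safe for all admissible stepsizes, and a coupling of order $1/\log K$ is safe in every dimension for stepsizes of range $K$.
Up to constants, nothing larger is safe in general.
The sharp constant, and the effect of decoupled weight decay on the threshold, remain open.

\appendix
\section{Proof of Theorem~\ref{thm:methods}(b)}\label{app:adam}

Fix a block and omit its index, except that $x_t$ denotes the full iterate.
Put
\[
s_t=\sqrt{v_t+\epsilon},\qquad\gamma_t=\alpha_t/s_t,\qquad q_t=\|g_t\|^2/s_t^2,\qquad r_t=\|d_t\|/s_t.
\]
For $t\ge1$, the momentum recursion gives
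\begin{equation}\label{eqn:adam-split}
\gamma_td_t=\gamma_{t-1}g_t+\frac{\gamma_t-\gamma_{t-1}}{1-\beta}\,d_t-\frac\beta{1-\beta}\bigl(\gamma_td_t-\gamma_{t-1}d_{t-1}\bigr).
\end{equation}
We will show that
\begin{equation}\label{eqn:adam-sums}
\sum_t\|\gamma_td_t\|^2<\infty,\qquad\sum_t|\gamma_t-\gamma_{t-1}|\,\|d_t\|<\infty.
\end{equation}

We have $s_t^2\ge(1-\nu_t)s_{t-1}^2+\nu_t\|g_t\|^2$.
Hence $\nu_tq_t\le1$, and $r_t\le\bar\beta r_{t-1}+\sqrt{q_t}$ for some $\bar\beta<1$ and all large $t$.
It follows that $r_t=\cO(t^{b/2})$, so the steps $\alpha_tr_t$ are bounded in every block.
Since $G$ is Lipschitz and the noise is bounded, we get $\|g_t\|\le\|g_{t-1}\|+C'$ and $\log s_t=\cO(\log t)$.

Next we use a logarithmic telescoping bound familiar from analyses of Adam \citep[e.g.,][]{DBBU22}:
\[
\nu_tq_t\le-\log(1-\nu_tq_t)\le\log\frac{s_t^2}{s_{t-1}^2}+\log\frac1{1-\nu_t}.
\]
Summing and dividing by $\nu_N$ gives $\sum_{t\le N}q_t=\cO(N\log N)$.
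The recursion for $r_t$ gives the same bound for $\sum_{t\le N}r_t^2$.
By summation over dyadic ranges,
\begin{equation}\label{eqn:adam-dyadic}
\sum_{t\ge1}t^{-u}(1+q_t+r_t^2)<\infty\qquad\text{for every }u>1.
\end{equation}
Taking $u=2a$ proves the first part of \eqref{eqn:adam-sums}.

For the second part, $s_{t-1}\ge\sqrt\epsilon$ and $\nu_tq_t\le1$ give
\[
\frac{\|d_t\|}{s_{t-1}}\le r_{t-1}+\sqrt{q_{t-1}}+C',\qquad
\frac{|s_t-s_{t-1}|}{s_t}\le\frac{|s_t^2-s_{t-1}^2|}{s_t^2}\le C'\sqrt{\nu_t}\,(1+\sqrt{q_t}).
\]
Also, $\alpha_{t-1}-\alpha_t\le C'\alpha_t\sqrt{\nu_t}$.
Consequently,
\[
|\gamma_t-\gamma_{t-1}|\,\|d_t\|\le C't^{-a-b/2}\bigl(1+q_t+q_{t-1}+r_{t-1}^2\bigr),
\]
which is summable by \eqref{eqn:adam-dyadic}.

By \eqref{eqn:adam-split}, Adam has the form \eqref{eqn:perturbed} with the predictable stepsizes $\gamma_{t-1}\le\alpha_{t-1}/\sqrt\epsilon$.
Each block of $w$ is a sum of three sequences.
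The first is a martingale with summable conditional variances.
By \eqref{eqn:adam-sums}, the second has finite length and the third is square-summable.
Lemma~\ref{lem:martingale} and \eqref{eqn:elementary} show that $\bl{w}<\infty$ almost surely.
Proposition~\ref{prop:pathwise}, applied from a sufficiently late time, shows that $x_t$ converges.
Then $v_t$ is bounded, so $\sum_t\gamma_t=\infty$ in every block, and the limit is $x_*$.\qed

\begin{thebibliography}{99}

\bibitem[Bergh and Peetre(1974)]{BP74}
J.~Bergh and J.~Peetre. On the spaces $V_p$ ($0<p\le\infty$). \emph{Bollettino della Unione Matematica Italiana}, 10, 1974.

\bibitem[Bertsekas and Tsitsiklis(1989)]{BT89}
D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem[Borkar(1998)]{Bor98}
V.~S. Borkar. Asynchronous stochastic approximations. \emph{SIAM Journal on Control and Optimization}, 36, 1998.

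\bibitem[Chazan and Miranker(1969)]{CM69}
D.~Chazan and W.~Miranker. Chaotic relaxation. \emph{Linear Algebra and its Applications}, 2, 1969.

\bibitem[Chow et~al.(2017)]{CWY17}
Y.~T. Chow, T.~Wu, and W.~Yin. Cyclic coordinate-update algorithms for fixed-point problems: Analysis and applications. \emph{SIAM Journal on Scientific Computing}, 39, 2017.

\bibitem[Combettes and Pesquet(2015)]{CP15}
P.~L. Combettes and J.-C. Pesquet. Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping. \emph{SIAM Journal on Optimization}, 25, 2015.

\bibitem[D\'efossez et~al.(2022)]{DBBU22}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{Transactions on Machine Learning Research}, 2022.

\bibitem[Jiang and Xiao(2025)]{JX25}
T.~Jiang and L.~Xiao. Stochastic approximation with block coordinate optimal stepsizes. arXiv:2507.08963, 2025.

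\bibitem[Jiang and Xiao(2026)]{JX26}
T.~Jiang and L.~Xiao. Second-moment stochastic approximation methods. arXiv:2609.36600, 2026.

\bibitem[Kingma and Ba(2015)]{KB15}
D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{KP70}
S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 34, 1970.

\bibitem[L\'epingle(1976)]{Lep76}
D.~L\'epingle. La variation d'ordre $p$ des semi-martingales. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 36, 1976.

\bibitem[Oswald(1994)]{Osw94}
P.~Oswald. On the convergence rate of SOR: A worst case estimate. \emph{Computing}, 52, 1994.

\bibitem[Pisier and Xu(1988)]{PX88}
G.~Pisier and Q.~Xu. The strong $p$-variation of martingales and orthogonal series. \emph{Probability Theory and Related Fields}, 77, 1988.

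\bibitem[Reddi et~al.(2018)]{RKK18}
S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018.

\bibitem[Robbins and Monro(1951)]{RM51}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22, 1951.

\bibitem[Tsitsiklis(1994)]{Tsi94}
J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16, 1994.

\bibitem[Wang and Ning(2026)]{WN26}
B.~Wang and N.~Ning. On the convergence of continuous-time AdamW. arXiv:2611.20437, 2026.

\end{thebibliography}

\end{document}
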